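# The Bit–Iteration Tradeoff for Sampling with Low-Precision Gradient Accumulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Langevin Dynamics (SGLD) with variance-corrected low-precision accumulators has a Wasserstein error bound of order $\sqrt{\Delta_W}$, where $\Delta_W$ is the quantization gap. We determine how far any elementwise update rule can improve on it. For well-conditioned strongly log-concave targets in any fixed dimension, we characterize up to logarithmic factors which pairs of register size $2^W$ and iteration count $K$ reach accuracy $\epsilon$. Above the posterior width, the product $2^WK$ must be of order $\epsilon^{-4}$ for smooth energies and $\epsilon^{-7/2}$ for energies with Lipschitz Hessian. Below the posterior width the cost of sampling saturates, while the cost of optimization keeps growing. The lower bound holds in every dimension, for all elementwise quantizers and all stepsize schedules.

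## 1 Introduction

Low-precision arithmetic can make posterior sampling much cheaper, but the gradient accumulator is hard to shrink. It must remember where a weight is, and it must also collect many small noisy updates. Zhang, Wilson and De Sa (2022) showed that naively rounding the SGLD update inflates its variance. Their variance-corrected method, VC SGLDLP-L, has error $O(\sqrt{\Delta_W})$. Read literally, this bound asks for two bits of accumulator per bit of accuracy. They left its improvement open. By comparing upper bounds for full-precision accumulators, they also suggested that sampling needs half as many bits as optimization.

Analyzing one algorithm cannot show what is possible, since a different quantizer, a momentum variable or a cyclical stepsize might do better. In this paper, we consider every algorithm that keeps one $W$-bit register per weight and updates it from that weight's stochastic gradient. Our contributions are these:

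- We prove a lower bound on $2^WK$ for all such algorithms, with explicit dependence on the accuracy, the dataset size and the Lipschitz constant of the Hessian.
- We construct a sampler that matches it up to logarithmic factors along the whole tradeoff curve, including at accuracies far below the posterior width.
- We deduce that above the posterior width, and at the optimal iteration count, the rate $\sqrt{\Delta_W}$ is best possible for smooth energies. With a Lipschitz Hessian the best rate is $\Delta_W^{2/3}$. We also prove a factor-two separation in accumulator bits between sampling and optimization.

## 2 Related Work

Wang et al. (2024) extend variance correction to Hamiltonian dynamics and again obtain $\sqrt{\Delta_W}$ for strongly log-concave targets. Mensch et al. (2026) analyze a lattice discretization that tolerates minibatch noise. Lower bounds are known for the number of stochastic gradients needed to sample (Chatterji et al., 2022) and for the bits in each transmitted gradient (Mayekar & Tyagi, 2020). Neither constrains the accumulator.

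The closest lower bounds concern coins. Leighton and Rivest (1986) show that a *time-invariant* $S$-state machine estimates a bias with root mean squared error $\Omega(S^{-1/2})$. A schedule defeats that bound: with a free clock, $O(1/\epsilon)$ states and $O(\epsilon^{-3})$ samples suffice (arXiv:2612.32352, Lemma C.4; see also Wu et al., 2026). Braverman et al. (2021) show that testing a coin from $K$ flips starts to need polynomially many states at bias $K^{-1/3}$. We do not claim this cubic exponent as new. The form we need, Lemma 1, is proved with the second-moment and spread potentials of Paterson et al. (2009).

Our problem differs in two ways. A gradient is informative only if it is queried in the right place, and the output must follow a prescribed law. These are the sources of the exponents $4$ and $7/2$ and of the regimes below the posterior width.

Our sampler borrows several ideas:

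- averaging of coarse iterates (Yang et al., 2019) and of tempered draws (Scott et al., 2016);
- exact acceptance tests from unbiased estimates (Beskos et al., 2006; Gonçalves et al., 2017; see also Chen et al., 2026);
- recovery of digits from least to most significant, as in phase estimation (Kitaev, 1995);
- classical subtractive dithering, and the use of time slots as in the clocked estimators above.

## 3 Preliminaries

### 3.1 Targets and Stochastic Gradients

We write the energy as $U=nf$, where $n\ge1$ plays the role of the dataset size. The target is $\pi\propto e^{-nf}$. We assume that $f\in C^2(\mathbb R^d)$ has its minimizer $\theta^*$ in $[0,1]^d$ and that
$$I\preceq\nabla^2f\preceq3I,\qquad \|\nabla^2f(\theta)-\nabla^2f(\theta')\|_2\le\psi\|\theta-\theta'\|_2 .$$
Here $\psi\in[0,\infty]$, and $\psi=\infty$ drops the second condition. We allow $n=\infty$, meaning $\pi=\delta_{\theta^*}$. This case is optimization.

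A query at $\theta$ returns a fresh random vector $g$ whose law depends only on $\theta$, with
$$\mathbf Eg=\nabla f(\theta),\qquad\|g-\nabla f(\theta)\|_\infty\le2 .$$
In the notation of Zhang et al., $\nabla\tilde U=ng$, $m=n$, $M=3n$, $\Psi=n\psi$ and $\kappa^2=4n^2d$.

For $t>0$ let $\pi_t\propto e^{-f/t}$. Integration by parts gives
$$\mathbf E_{\pi_t}\nabla f=0,\qquad \mathbf E_{\pi_t}\|\theta-\theta^*\|_2^2\le dt. \tag{1}$$
For any $1$-strongly convex $f$, the Talagrand and log-Sobolev inequalities (see Otto & Villani, 2000) give
$$W_2^2(\mu,\pi_t)\le 2t\,\mathrm{KL}(\mu\|\pi_t)\le t^2\,\mathbf E_\mu\Big\|\nabla\log\frac{d\mu}{d\pi_t}\Big\|_2^2. \tag{2}$$

### 3.2 Low-Precision Gradient Accumulators

**Definition 1.** An *$(S,K)$-sampler* has registers $s_1,\dots,s_d\in\{1,\dots,S\}$ and a read-only random seed $\omega$, independent of the target and the oracle. In iteration $k=1,\dots,K$ it queries the point with coordinates $x_{k,i}(s_i,\omega)$, receives $g$, and updates
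$$s_i\leftarrow\Phi_{k,i}(s_i,g_i,\omega).$$
It then outputs $(y_i(s_i,\omega))_{i\le d}$. The initial state and the measurable maps $x,\Phi,y$ may depend on $n,\psi,\epsilon,d$, but not on $f$. The sampler has *accuracy $\epsilon$* if its output law $\mu$ satisfies $W_2(\mu,\pi)\le\epsilon\sqrt d$ for every $f$ and every oracle in Section 3.1.

With $W$ bits we have $S=2^W$, and on a bounded range $\Delta_W\asymp1/S$. The seed contains all of the algorithm's own randomness.

The definition covers the fixed-point versions of SGDLP-L, SGLDLP-L and VC SGLDLP-L under any stepsize schedule. It covers momentum, error compensation and weight buffers when their bits are counted in $W$. It does not cover state shared between weights, such as a block exponent. For $d=1$ it covers every $S$-state algorithm.

## 4 Limits of Low-Precision Sampling

In this section, we first state the lower bound, then describe a sampler that attains it, and finally compare both with the bounds for SGLD and with optimization. The results depend on two lengths,
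$$\sigma=\epsilon+n^{-1/2},\qquad \ell=\min\Big\{1,\ \sigma+\sqrt{\epsilon/\psi}\Big\}.$$
The first bounds the spread of an accurate output. The second is the width of a window inside which we can alter $f'$ enough to move the posterior by $\epsilon$. Throughout, $\tilde O$ and $\tilde\Theta$ hide powers of $\log(1/\epsilon)$, uniformly in $n$ and $\psi$.

### 4.1 A Lower Bound for All Update Rules

**Theorem 1.** *Let $d\ge1$, $n\in[1,\infty]$, $\psi\in[0,\infty]$ and $0<\epsilon\le1/16$. Every $(S,K)$-sampler with accuracy $\epsilon$ satisfies*
$$SK\ge\frac1{8000\,\sigma^3\ell},\qquad K\ge\frac1{25\,\sigma^2},\qquad S\ge\frac1{6\,\sigma}.$$

The last two inequalities are of a standard kind. The first says that, once it binds, each bit removed from the accumulator doubles the number of iterations.

The proof, in Appendix A, divides the range into about $1/\ell$ windows. Each pair of an iteration and a register state queries only one window. Yet every window needs about $\sigma^{-3}$ such pairs, because the posterior might lie there.

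### 4.2 A Matching Sampler

**Theorem 2.** *Fix $d$, and let $n,\psi,\epsilon$ be as in Theorem 1. For every integer $q\ge1$ there is an $(S,K)$-sampler with accuracy $\epsilon$ and*
$$S=\tilde O\Big(\frac1\sigma+\frac1{q\,\sigma\ell}\Big),\qquad K=\tilde O\Big(\frac q{\sigma^2}\Big).$$
*The hidden constants and powers of the logarithm depend only on $d$.*

Taking $q$ close to $K\sigma^2$ shows that the three conditions of Theorem 1 are also sufficient, up to logarithmic factors.

The sampler works at a temperature $t\approx\ell^2$, at which the posterior fills one window. If this is hotter than the target, the target is nearly Gaussian and can be obtained by averaging hot draws. A running sum of these draws would need too many states, so we keep only residues of it. Algorithm 1 outlines the case $d=1$. The proof is in Appendices B and C.

> **Algorithm 1: Sampling from the least significant digit.**
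> 1. Find and store a window of width $\tilde O(\sqrt t)$ around $\theta^*$.
> 2. If $t$ is the target temperature, output one draw from this window.
> 3. Otherwise, combine $4^J+2$ draws into a sample $X$, keeping only $X$ modulo a short period.
> 4. For $j=1,\dots,J$, average $4^{J-j}$ fresh draws modulo twice the current period, and use the result to recover the next bit of $X$.
> 5. Output $X$.

In step 4 the counter loses one bit each time the stored residue gains one, so their total size stays constant.

### 4.3 Comparison to SGLD and SGD Bounds

**Corollary 1.** *At the optimal iteration count $K=\tilde\Theta(\sigma^{-2})$, the least register size is $\tilde\Theta(1/(\sigma\ell))$, which takes the following values.*

| | $\epsilon\ge n^{-1/2}$ | $n^{-1}\le\epsilon\le n^{-1/2}$ | $\epsilon\le n^{-1}$ |
|---|---|---|---|
| Smooth, $\psi=\infty$ | $\epsilon^{-2}$ | $n$ | $n$ |
| Lipschitz Hessian, $\psi=1$ | $\epsilon^{-3/2}$ | $\sqrt{n/\epsilon}$ | $n$ |
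| Gaussian, $\psi=0$ | $\epsilon^{-1}$ | $\sqrt n$ | $\sqrt n$ |

**Variance-corrected SGLD.** In Theorem 3 of Zhang et al., take $1/n\le\Delta_W\le1$, $\alpha=\Delta_W/(8n)$, $G=O(nd)$ and $\Delta_G=O(n)$, ignoring clipping as they do. Their bound becomes $O(\sqrt{\Delta_Wd})$ after $\tilde O(1/\Delta_W)$ iterations, whatever the value of $\psi$. This is the point $S\asymp\epsilon^{-2}$, $K=\tilde O(\epsilon^{-2})$.

By the first column of the table, no elementwise rule improves on this point for smooth energies by more than logarithmic factors. With a Lipschitz Hessian, the optimal error at the same speed is $\tilde\Theta(\Delta_W^{2/3})$.

**Sampling versus optimization.** For a fair comparison, require the output to be a $W$-bit number, so that $y_i$ does not use the seed. Up to logarithmic factors, this adds just the condition $S\gtrsim1/\epsilon$ (Appendix D).

Fix $n<\infty$, let $\epsilon\to0$, and allow both tasks $\tilde\Theta(\epsilon^{-2})$ iterations, which is what optimization needs. Sampling then takes $(1+o(1))\log_2(1/\epsilon)$ bits per weight. Optimization takes $(2+o(1))\log_2(1/\epsilon)$ bits if $\psi=\infty$, and $(3/2+o(1))\log_2(1/\epsilon)$ bits if $\psi=1$. Thus sampling needs half the accumulator bits for smooth energies, and two thirds of them under a Lipschitz Hessian.

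## 5 Conclusion

We have determined the tradeoff between accumulator bits and iterations, up to logarithmic factors, at every accuracy and in every fixed dimension. The square root in the bound for variance-corrected SGLD reflects a real obstruction, which a Lipschitz Hessian weakens but does not remove.

The matching sampler is a theoretical construction. It uses the seed and real-valued queries, and its overhead grows quickly with $d$. The sharp dependence on $d$ for coupled weights remains open, as does the effect of state shared between weights.

## A Proof of Theorem 1

A *coin program* is a finite graph with layers $0,\dots,K$ and a start node in layer $0$. Each node $v$ before the last layer has successors $v^+$ and $v^-$ in the next layer, and it *branches* if $v^+\ne v^-$. Nodes in the last layer carry real labels. We walk through the graph following independent signs $z\in\{\pm1\}$ of mean $\lambda$, and let $Y$ be the label reached.

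**Lemma 1.** *If at most $B$ nodes branch and $|\lambda|\le1/2$, then*
$$\Big|\frac{d}{d\lambda}\mathbf EY\Big|\le\frac32\sqrt{\operatorname{Var}Y}\,\min\{B^{1/3},K^{1/2}\}.$$

*Proof.* Let $p_v$ be the probability of visiting $v$, and let $V(v)$ be the expected label when starting from $v$. Put $\delta_v=(V(v^+)-V(v^-))/2$. Along the walk, $V$ is a martingale with increment $(z-\lambda)\delta_v$ at $v$. Differentiating one layer at a time, and using orthogonality of the increments, we get
$$\frac d{d\lambda}\mathbf EY=\sum_vp_v\delta_v,\qquad (1-\lambda^2)\sum_vp_v\delta_v^2=\operatorname{Var}Y .$$
Since $\sum_vp_v=K$, Cauchy–Schwarz gives the bound with $K^{1/2}$.

Now run two independent walks $(v_k)$ and $(v_k')$, with labels $Y$ and $Y'$. The process $|V(v_k)-V(v'_k)|$ is a submartingale starting at $0$. When both walks are at $v$, its expected increment is $\mathbf E|z-z'|\,|\delta_v|=(1-\lambda^2)|\delta_v|$. Hence
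$$(1-\lambda^2)\sum_vp_v^2|\delta_v|\le\mathbf E|Y-Y'|\le\sqrt{2\operatorname{Var}Y}.$$
Only branching nodes have $\delta_v\neq0$, so Hölder's inequality gives
$$\Big(\sum_vp_v|\delta_v|\Big)^3\le B\Big(\sum_vp_v\delta_v^2\Big)\Big(\sum_vp_v^2|\delta_v|\Big)\le\frac{16\sqrt2}9B\,(\operatorname{Var}Y)^{3/2}.$$
Finally, $16\sqrt2/9<(3/2)^3$. ∎

**Reduction to one dimension.** Take $f=\sum_if_i(\theta_i)$ with independent one-dimensional oracles. The $i$th marginal $\mu_i$ of the output depends only on the $i$th problem, and $W_2^2(\mu,\pi)$ is at least the sum of the squared marginal distances. The $d$ problems can be chosen separately. Therefore some register has accuracy $\epsilon$ on all one-dimensional problems, and we may assume $d=1$.

By (1), the output $Y$ then satisfies, on every instance,
$$|\mathbf EY-\mathbf E_\pi\theta|\le\epsilon,\qquad \mathbf E(Y-\theta^*)^2\le\sigma^2. \tag{3}$$

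**Hard instances.** Let $\phi(u)=(1-u^2)^2$ for $|u|\le1$, and $\phi(u)=0$ otherwise. Then $0\le\phi\le1$, $\phi(u)\ge1-2u^2$, $|\phi'|\le2$, and $\phi'$ is $8$-Lipschitz.

Set $r=16(\sigma+\sqrt{\epsilon/\psi})$. For $c\in[1/4,3/4]$ and $|\lambda|\le8\epsilon$, define
$$f'(\theta)=2(\theta-c)-\lambda\,\phi\Big(\frac{\theta-c}r\Big),\qquad g=2(\theta-c)-z\,\phi\Big(\frac{\theta-c}r\Big),$$
where $z$ is a fresh sign of mean $\lambda$. If $\psi=0$, then $r=\infty$ and the bump is the constant $1$.

These instances are admissible:

- $|f''-2|\le16\epsilon/r\le1$;
- $f''$ has Lipschitz constant at most $64\epsilon/r^2\le\psi$;
- $|g-f'|\le2$;
- $|\theta^*-c|\le4\epsilon\le1/4$.

By (1), $\mathbf E_\pi(\theta-c)^2\le(4\epsilon+n^{-1/2})^2\le r^2/16$, so the bump has mean at least $7/8$ under $\pi$. The identity $\mathbf E_\pi f'=0$ reads
$$\mathbf E_\pi\theta-c=\frac\lambda2\,\mathbf E_\pi\phi\Big(\frac{\theta-c}r\Big).$$
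The posterior means at $\lambda=\pm8\epsilon$ therefore differ by at least $7\epsilon$. By (3),
$$\mathbf E_{8\epsilon}Y-\mathbf E_{-8\epsilon}Y\ge5\epsilon. \tag{4}$$

**Choosing the window.** The interval $[1/4,3/4]$ contains $N=1+\lfloor1/(4r)\rfloor\ge1/(64\ell)$ centers $c$ whose windows $(c-r,c+r)$ are disjoint. Let $B_c(\omega)$ count the pairs $(k,s)$ whose query $x_k(s,\omega)$ lies in the window of $c$. The maps $x_k$ do not depend on the instance, so $\sum_cB_c(\omega)\le SK$. Fix a center with $\mathbf EB_c\le SK/N$.

Given $\omega$ and $c$, the sampler is a coin program whose graph does not depend on $\lambda$. Outside the window, $g$ does not depend on $z$, so at most $B_c(\omega)$ nodes branch.

We integrate Lemma 1 over $|\lambda|\le8\epsilon$ and average over $\omega$. By (3), Cauchy–Schwarz and Jensen's inequality,
$$\mathbf E\Big[\sqrt{\operatorname{Var}_\lambda(Y\mid\omega)}\;B_c^{1/3}\Big]\le\sigma(SK/N)^{1/3},\qquad \mathbf E\sqrt{\operatorname{Var}_\lambda(Y\mid\omega)}\le\sigma .$$
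Combining this with (4) gives
$$5\epsilon\le16\epsilon\cdot\tfrac32\,\sigma\min\{(SK/N)^{1/3},K^{1/2}\}.$$
The minimum is thus at least $1/(5\sigma)$, which proves the first two inequalities.

**The bound on $S$.** Take $f=(\theta-c)^2$ for each of the at least $1/(4\sigma)$ points $c\in4\sigma\mathbb Z\cap[0,1]$. By (3), the output lies in $(c-2\sigma,c+2\sigma)$ with probability at least $3/4$. For a fixed seed, at most $S$ of these disjoint intervals contain a possible output. Summing over $c$ gives $S\ge3/(16\sigma)\ge1/(6\sigma)$. ∎

## B Proof of Theorem 2 for $d=1$

We may assume that $\epsilon$ is below a small absolute constant. Let $L=\log(1/\epsilon)$. A quantity is *negligible* if it is $O(\epsilon^C)$ for every constant $C$, uniformly over $n$, $\psi$ and the instance. For example, $e^{-cL^2}$ times any fixed power of $1/\epsilon$ is negligible.

Put $\tau=\max\{1/n,\epsilon^2/16\}$, so that $\sqrt\tau\asymp\sigma$. Either $\pi_\tau=\pi$, or (1) gives $W_2(\pi_\tau,\pi)\le\epsilon/2$. It suffices to sample $\pi_\tau$ with error $O(\epsilon/L)$.

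Let $t_0=\min\{1,\epsilon/(\psi L^4)\}$. There are two cases.

- *Direct case*, $t_0<4\tau$. Set $t=\tau$.
- *Averaging case*, $t_0\ge4\tau$. Let $T=4^J$ be the largest power of four with $T\tau\le t_0$, and set $t=T\tau/3$.

In both cases $\tau\le t\le1$ and $\sqrt t=\tilde\Theta(\ell)$. Define $b=L\sqrt t$ and $\rho=\sqrt t/L$.

All queries below lie in $[-L,2+3L]$, where $|g|\le10L$. We clip the output to $[-10L,10L]$, which does not affect a successful run. Events of negligible probability therefore have a negligible effect on $W_2$.

### B.1 An Acceptance Test

**Lemma 2.** *Let $x,y\in[-L,2+3L]$ be given, with $|x-y|\le4b$, and let $D=(f(y)-f(x))/t$. Using $\tilde O(t^{-1/2})$ states and $\tilde O(1/t)$ iterations, one can accept with probability $1/(1+e^D)$, up to negligible error.*

*Proof.* Let $R=\lceil40Lb/t\rceil$ and start a counter at $0$. In one trial, draw a uniform sign $\xi$ and a Poisson$(2)$ number of independent uniform points between $x$ and $y$. Query each point, and let it veto the trial with probability
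$$\frac12+\frac{\xi(y-x)g}{4Rt}\in\Big[\frac14,\frac34\Big].$$
If there is no veto, add $\xi$ to the counter. Accept when the counter reaches $R$, and reject when it reaches $-R$.

Since $\mathbf E[(y-x)g]=f(y)-f(x)$, a trial moves the counter by $\pm1$ with probability $\frac12\exp(-1\mp D/(2R))$. The ratio of the downward to the upward probability is $e^{D/R}$. The gambler's ruin formula then gives acceptance probability $1/(1+e^D)$.

Each trial moves with probability at least $1/e$. From any position, the expected number of moves before absorption is at most $4R^2$. Indeed, the squared distance from the end that the drift points away from grows by at least $1$ per move in expectation. So any $22R^2$ consecutive trials finish the test with probability at least $1/2$.

We allow $22R^2\lceil L^2\rceil$ trials of $\lceil L^2\rceil$ iterations each. Exceeding either limit has negligible probability. The register holds only the counter and a veto flag. ∎

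### B.2 Locating the Window

We run a binary search that maintains $j_-b\le\theta^*\le(j_++1)b$. Initially $j_-=0$, and $j_+$ is the least power of two that is at least $\max\{1,1/b\}$. At the midpoint $j$, apply Lemma 2 with $x=jb$ and $y=(j+1)b$. Set $j_-=j$ on acceptance and $j_+=j$ on rejection.

By strong convexity, $\theta^*\le x$ implies $D\ge L^2/2$, and $\theta^*\ge y$ implies $D\le-L^2/2$. The invariant therefore fails with negligible probability. Only $j_-$ is stored, since $j_+-j_-$ is determined by the iteration number.

After $O(L)$ tests we hold one of $N=O(t^{-1/2})$ *addresses* $j$, with $\theta^*\in[jb,(j+2)b]$. The window $I=[(j-1)b,(j+3)b]$ satisfies
$$[\theta^*-b,\theta^*+b]\subset I\subset[\theta^*-3b,\theta^*+3b].$$
We condition on such an address from now on. This is enough because $W_2^2$ is convex under mixtures.

### B.3 Drawing from the Window

Let $\nu$ be the uniform law on $I$, or on $I\cap(u+\rho\mathbb Z)$ for an offset $u$. Put $w=e^{-(f-f(\theta^*))/t}\le1$. Use the seed to generate $\lceil L^3\rceil$ independent proposals from $\nu$. Start at the first, and offer each later one using Lemma 2. Between tests, only the index of the current proposal is stored.

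With exact tests, a move from $x$ to $y$ is accepted with probability $w(y)/(w(x)+w(y))$. This chain is reversible for the law proportional to $w\nu$, and its kernel dominates $\frac12w\nu$. Moreover $\int w\,d\nu=\Omega(1/L)$, because $w\ge e^{-3/2}$ within $\sqrt t$ of $\theta^*$.

By Doeblin's bound, the final point has law proportional to $w\nu$, up to negligible total variation. We call this procedure a *draw*. It uses $\tilde O(t^{-1/2})$ states and $\tilde O(1/t)$ iterations. We make only $O(\epsilon^{-2})$ draws, so we may treat them all as exact.

In the direct case, we output one draw with $\nu$ uniform on $I$. Its law is $\pi_\tau$ conditioned on $I$. By (2), its squared distance from $\pi_\tau$ is at most $2\tau\log(1/\pi_\tau(I))$, which is negligible.

In the averaging case, we use lattice draws with $u$ uniform on $[0,\rho)$. Let $p$ be the law of such a draw, averaged over $u$. Write $a=f''(\theta^*)$ and $\gamma_t=\mathcal N(\theta^*,t/a)$.

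**Lemma 3.** *In the averaging case, $W_2(p,\gamma_t)$ and $W_2(\gamma_\tau,\pi_\tau)$ are both $O(\epsilon/L)$.*

*Proof.* The density of $p$ at $y\in I$ is
$$p(y)=\frac{w(y)}{\rho\sum_{x\in I\cap(y+\rho\mathbb Z)}w(x)}.$$
Let $w_0(x)=e^{-a(x-\theta^*)^2/(2t)}$. Recall that $\psi t\le\epsilon/L^4$ and $\sqrt t\ge\epsilon/4$. On $I$, Taylor's theorem gives
$$\Big|\log\frac w{w_0}\Big|\le\frac{\psi(3b)^3}{6t}\le\delta:=\frac{5\epsilon}{L\sqrt t}\le\frac{20}L .$$
By Poisson summation, uniformly in $y$,
$$\rho\sum_{x\in y+\rho\mathbb Z}w_0(x)=\sqrt{2\pi t/a}\,\big(1+O(e^{-2\pi^2L^2/3})\big).$$
The terms outside $I$ form a negligible fraction of this sum, and $\gamma_t(I^c)$ is negligible. Hence $p/\gamma_t=1+O(\delta)$ on $I$, and
$$\mathrm{KL}(p\|\gamma_t)\le\chi^2(p\|\gamma_t)=O(\delta^2).$$
Applying (2) to $\gamma_t$ gives $W_2(p,\gamma_t)=O(\delta\sqrt t)=O(\epsilon/L)$.

For the second claim, (2) gives
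$$W_2^2(\gamma_\tau,\pi_\tau)\le\mathbf E_{\gamma_\tau}\big(f'(\theta)-a(\theta-\theta^*)\big)^2\le\tfrac34\psi^2\tau^2\le\epsilon^2/L^8.\qquad∎$$

### B.4 Averaging from the Least Significant Digit

Let $A_0$ be the average of $T$ independent draws from $p$, and let $Y',Y''$ be two more. The output will be
$$X=A_0+2^{-J}(Y''-Y').$$
If the draws had law $\gamma_t$, then $X$ would be Gaussian with mean $\theta^*$ and variance $3t/(aT)=\tau/a$. Couple each draw optimally and independently with a Gaussian one. Lemma 3 then gives
$$W_2(\mathrm{law}(X),\pi_\tau)\le3W_2(p,\gamma_t)+W_2(\gamma_\tau,\pi_\tau)=O(\epsilon/L).$$

It remains to compute $X$ with few states. Put
$$\rho_0=2^{-J}\rho,\qquad P=\lceil9L^3\rceil,\qquad \Lambda_j=2^jP\rho_0 .$$
For $1\le j\le J$, let $A_j$ be the average of $4^{J-j}$ fresh draws.

**Residues of averages.** A draw has the form $u+\rho k$, where $u$ is in the seed and $k$ is an integer. For $0\le j\le J$, the sum of these integers modulo $2^{J-j}P$ determines $A_j$ modulo $\Lambda_j$, because
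$$\frac\rho{4^{J-j}}\cdot2^{J-j}P=\Lambda_j .$$

**The lowest digits.** Compute $A_0$ modulo $\Lambda_0$, and draw $Y'$. Take a fresh $u^*$ from the seed, uniform on $[0,\rho_0)$. Draw $Y''$ with the offset
$$2^J(u^*-A_0)+Y'\pmod\rho .$$
This offset is computable from $A_0$ modulo $\Lambda_0$. Given the earlier draws it is uniform, so $Y''$ has law $p$ and is independent of them.

The choice of offset forces $X\in u^*+\rho_0\mathbb Z$. Hence $X$ modulo $\Lambda_0$ can be stored *exactly* in $P$ states. We keep this residue and the address, and erase everything else.

**The higher digits.** Let $\bar y$ be the mean of $p$. Draws lie in an interval of length $4b=4L^2\rho$, so Hoeffding's inequality gives
$$\Pr\big(|A_j-\bar y|>2^jL^3\rho_0\big)\le2e^{-L^2/8},\qquad0\le j\le J .$$
Outside these negligible events, $|X-\bar y|\le(L^3+4L^2)\rho_0\le2L^3\rho_0$. For $j\ge1$ it follows that
$$|X-A_j|\le2^{j+1}L^3\rho_0<\Lambda_j/4 .$$

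Suppose we know $X$ modulo $\Lambda_{j-1}$. The two candidates for $X$ modulo $\Lambda_j$ are antipodal on the circle of length $\Lambda_j$, and the correct one is the closer to $A_j$. So computing $A_j$ modulo $\Lambda_j$ reveals it.

After $J$ rounds we know $X$ modulo $\Lambda_J=P\rho>12b$. Since $X$ lies within $4b$ of $I$, this residue and the address determine $X$.

**Cost.** The lowest digits use $\tilde O(2^J)$ states, apart from the current draw. In round $j$, the stored residue and the counter take
$$2^{j-1}P\cdot2^{J-j}P=\tilde O(\sqrt T)$$
joint values. Including the current draw, the workspace has $\tilde O(\sqrt{T/t})=\tilde O(1/\sigma)$ states. The $O(T)$ draws take $\tilde O(T/t)=\tilde O(\sigma^{-2})$ iterations. The final address and residue take $N2^JP=\tilde O(1/\sigma)$ joint values. The same three bounds hold in the direct case.

### B.5 Trading Iterations for Bits

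The algorithm has $O(L)$ stages: the binary search steps and the final sampling stage. Each stage begins with only an address in the register. It uses a workspace of $\tilde O(1/\sigma)$ states for $\tilde O(\sigma^{-2})$ iterations, and ends in one of $\tilde O(1/\sigma)$ states.

Split the addresses into $q$ groups of size at most $\lceil N/q\rceil$, and give each group its own time slot in every stage. Before its slot, the register holds the address. During its slot, it holds the workspace and the rank of the address within the group, since the iteration number identifies the group. Afterwards it holds the result.

These three sets of states are disjoint alternatives, so their sizes add. Since $N=\tilde O(1/\ell)$ and $N=O(1/\sigma)$,
$$S\le N+\lceil N/q\rceil\,\tilde O(1/\sigma)+\tilde O(1/\sigma)=\tilde O\Big(\frac1\sigma+\frac1{q\sigma\ell}\Big),\qquad K=\tilde O(q/\sigma^2).\qquad∎$$

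## C Proof of Theorem 2 for General $d$

Constants may now depend on $d$. With $\tau$ as before, $W_2(\pi_\tau,\pi)\le\epsilon\sqrt d/2$. We simulate a Gibbs sampler for $\pi_\tau$.

We use the following theorem of Ascolani et al. (2024). For a smooth strongly log-concave target with condition number at most $3$, resampling one uniformly chosen coordinate multiplies the KL divergence to the target by at most $1-1/(3d)$.

**Exact updates.** Consider the conditional laws of coordinate $i$ at two points $x$ and $x'$. The derivatives of their log-densities differ by at most $3\|x-x'\|_2/\tau$. By (2), their $W_2$ distance is at most $3\|x-x'\|_2$, and their KL divergence is at most $9\|x-x'\|_2^2/(2\tau)$.

The first bound shows that one update is $4$-Lipschitz in $W_2$. By the second bound, the chain rule and joint convexity of KL, one sweep through all coordinates maps $\mu$ to a law $\mu'$ with
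$$\mathrm{KL}(\mu'\|\pi_\tau)\le\frac{9d}{2\tau}W_2^2(\mu,\pi_\tau).$$
Let a *block* be one sweep followed by $k$ random updates. By the cited theorem and (2), a block multiplies $W_2^2(\cdot,\pi_\tau)$ by at most $9d(1-1/(3d))^k$. Fix $k=k(d)$ so that this factor is at most $1/4$.

**Inexact updates.** Suppose each conditional is sampled with $W_2$ error at most $\eta$. By the Lipschitz bound, this adds at most $4^{d+k}\eta$ per block.

Start at the origin, and clip every coordinate to $[-L,L]$ after each block. Clipping is $1$-Lipschitz and moves $\pi_\tau$ by a negligible distance. If $\eta$ is a small enough constant multiple of $\epsilon$, the error after $O(L)$ blocks is at most $\epsilon/2$.

**Implementation.** The order of updates is part of the seed. The active register discards its old value and runs the one-dimensional sampler with a fresh part of the seed. Every other register keeps its state and supplies its decoded value as its query coordinate.

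It remains to put each conditional into the class of Section 3.1. Let $F$ be the restriction of $f$ to the active coordinate at the current point $x$. Its minimizer lies within $|\partial_if(x)|\le3\|x-\theta^*\|_2$ of $x_i$. If that minimizer lies in $[-H/2,H/2]$ with $H\ge1$, we apply Appendix B to
$$y\mapsto H^{-2}F\big(H(y-\tfrac12)\big)$$
with parameters $(n,\psi,\epsilon)$ replaced by $(H^2/\tau,\ H\psi,\ \eta/H)$.

The resulting coordinate has size $O(H\log(H/\eta))$. A block has a constant number of updates and starts in $[-L,L]^d$, so we can fix in advance a valid $H=\tilde O(1)$ for each update. Rescaling changes $\sigma$ and $\ell$ by only logarithmic factors. There are $O(L)$ updates in all, so the bounds on $S$ and $K$ are preserved. ∎

## D Outputs in a Fixed Number Format

Suppose that the maps $y_i$ do not use the seed. As in Appendix A, we reduce to $d=1$, where the output lies in a fixed set of at most $S$ numbers.

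Take $f=(\theta-c)^2$ with $c$ uniform on $[0,1]$. Averaged over $c$, a draw from the target has density at most $1$. With probability at least $1/2$, it is therefore at distance at least $1/(4S)$ from every possible output. Hence $\epsilon^2\ge1/(32S^2)$, which gives $S\ge1/(6\epsilon)$.

Conversely, run the sampler of Theorem 2 with accuracy $\epsilon/2$. In one extra iteration, overwrite each register with its output rounded to $\epsilon\mathbb Z$. The outputs have size $O(L)$, so this needs $\tilde O(1/\epsilon)$ states, and it adds at most $\epsilon\sqrt d/2$ to the error. ∎
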